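# A Regularization–Sharpness Tradeoff for Deep Interpolators with Sparsity-Inducing Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear models, the interpolating information criterion (IIC) splits into a regularization term and a sharpness term, and the split depends on the $\ell^p$ penalty. We prove such a decomposition for deep nonlinear networks in which every layer is learned and the weights have a non-Gaussian prior. It covers Fourier networks of any fixed depth, arbitrary data, and Gaussian scale mixture priors. These include $\ell^p$ for $0<p\le2$, the elastic net, and spike-and-slab. The sharpness term is the log-determinant of the infinite-width kernel. The regularization term is a deterministic variational problem in which each unit pays to reweight its inputs. For $\ell^p$ priors and $n$ samples, the error vanishes once the width exceeds $n^{2/p+\delta}$, and this exponent is optimal for $1\le p<2$. The formula gives sharp width thresholds that depend on $p$. Under the $\ell^1$ prior there is a single transition at every depth: above width $n^2$ the criterion is that of a kernel method, and below it the network learns teachers as deep as itself.

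## 1 Introduction

When many models fit the training data perfectly, training error cannot rank them. The *interpolating information criterion* of Hodgkinson et al. (2023) ranks them by marginal likelihood. Hu and Hodgkinson (2026) studied it for linear regression with $\ell^p$ penalties. They read it as a tradeoff between *regularization* and *sharpness*, and argued that the sparse penalty $\ell^1$ behaves differently from the smooth ones. They left open the extension to general models, singling out $\ell^1$ and deep learning.

Two obstacles arise. First, under a non-Gaussian prior a layer is no longer summarized by one kernel, because each unit can weight its inputs in its own way. Second, the log-evidence must be found to accuracy $o(n)$. A kernel has about $n^2$ entries, and the usual large deviation scale is the width $N\gg n$.

We overcome both for networks built by composing Fourier features, the feature map used in the experiments of Hu and Hodgkinson. We work with the exact evidence and make no Laplace approximation.

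**Contribution.**

> Once the effective number of inputs to a unit sufficiently exceeds the sample size, the IIC of a deep Fourier network is, for every dataset, the sum of
> - **Regularization:** the least cost of reshaping the layers and then fitting the labels, which depends on the shape of the prior; and
> - **Sharpness:** the log-determinant of the infinite-width kernel, which does not.

The analysis provides:

- the decomposition with a nonasymptotic error bound, and a proof that posterior predictions nearly minimize the regularization term;
- the width regimes for $\ell^p$ priors in Table 1.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, which are proved in the appendices.

**Table 1.** Regimes for $\ell^p$ priors, $1\le p\le2$, at width $N=n^\alpha$.

| Width | Behavior of the IIC |
|---|---|
| $\alpha>2$ | Ridge formula for the infinite-width kernel |
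| $2/p<\alpha<2$ | Fixed sharpness, and a regularization term that depends on $p$ |
| $1<\alpha<2/p$ | The formula can fail; teachers of full depth are learned at every depth |

## 2 Background and Related Work

**Information Criteria under Interpolation.** For ridge regression, Hodgkinson et al. (2023) obtained $\log\|\theta^*\|_2^2+\frac1n\log\det XX^\top-\log n$. Their nonlinear formula and the $\ell^p$ formulas of Hu and Hodgkinson (2026) are small-temperature expansions in fixed dimension.

**Evidence of Wide Networks.** On a fixed dataset, wide networks become Gaussian processes (Neal, 1996; Lee et al., 2018). For Gaussian weights and a likelihood scaled with the width, Yang et al. (2023) derived an objective with one relative entropy per layer; see also Lauditi et al. (2025). Our functional extends that form. Papagiannouli et al. (2026) obtain a related kernel selection principle from large deviations, and Macci et al. (2026) prove a functional large deviation principle. These are the closest rigorous results. They concern Gaussian weights and work on the scale $N$.

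When $n$ grows with $N$, exact results exist for deep linear networks (Hanin and Zlokapa, 2023). Nonlinear networks have been treated perturbatively (Hanin and Jiang, 2026) or through an ansatz (Pacelli et al., 2023; Baglioni et al., 2026). Rubin et al. (2025) predict sample complexity heuristically by counting specialized neurons. The constructions behind our examples use that idea.

**Sparse Priors.** Writing $\ell^p$ priors as Gaussian scale mixtures is classical (West, 1987). Reading the variances as relevances goes back to automatic relevance determination (Neal, 1996). We know of no earlier formula for the evidence of deep nonlinear networks with these priors and a growing sample size.

**Techniques.** We use the predictive distributions of Dupuis and Ellis (1997), Föllmer's drift (Lehec, 2013), matrix martingales (Tropp, 2011, 2012), and the PAC-Bayes margin argument (McAllester, 2003). Two further steps are needed. Lemma B.1 compares a finite layer with a continuum one under all reweightings simultaneously. Lemma B.2 carries such a comparison through the nonlinearity by Richardson-type extrapolation in the noise level.

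## 3 Notation and Preliminaries

The inputs $x_1,\dots,x_n\in\mathbb R^d$ and the labels $Y\in\mathbb R^n\setminus\{0\}$ are arbitrary unless stated otherwise.

### 3.1 Deep Fourier Networks

There are $L$ hidden layers of width $N\ge3$, followed by one output unit:
$$h^1_j(x)=\omega_j^\top x,\qquad h^{\ell+1}_j(x)=\frac1{\sqrt N}\,\mathrm{Re}\sum_{k=1}^NW^{\ell+1}_{jk}e^{\mathrm ih_k^\ell(x)},\qquad f=\sqrt\tau\,h_1^{L+1}.\tag{1}$$
The frequencies $\omega_j$ are i.i.d. from any distribution. We identify a unit with its values on the sample, and write $\mu$ for the law of $h_j^1\in\mathbb R^n$.

The complex weights are i.i.d. copies of $\sqrt s\,(g+\mathrm ig')$. Here $g,g'$ are independent standard normals, and $s\ge0$ is independent of them with $\mathbb Es=1$. The *$\ell^p$ prior* has density proportional to $e^{-b|W|^p}$, with $b$ fixed by this normalization. It has this form for $0<p\le2$. Comparing the moments of $|W|$ with Gaussian moments gives
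$$\|s\|_{L^k}\asymp k^{2/p-1},\qquad k\ge1.\tag{2}$$

Let $G(h)=(\cos(h_i-h_{i'}))_{i,i'\le n}$, so that $u^\top G(h)u=|u^\top e^{\mathrm ih}|^2$. Given the preceding layer and the variances, the units of a layer are independent, and unit $j$ has law $\mathcal N(0,K_j)$ with
$$K_j=\frac1N\sum_ks_{jk}G(h_k).$$
The infinite-width kernel is $K_\infty=K^L_\infty$, where $K^1_\infty=\int G\,\mathrm d\mu$ and $K_\infty^{\ell+1}=\int G\,\mathrm d\mathcal N(0,K^\ell_\infty)$.

### 3.2 Marginal Likelihood

The likelihood is Gaussian with variance $\tau\gamma$, where $0<\gamma\le1$. The interpolating regime is $\gamma\to0$, and our bound allows $\gamma$ to decay polynomially. Let $\mathcal F_\tau$ be the negative log marginal likelihood, and set
$$\mathrm{IIC}=\frac2n\inf_{\tau>0}\mathcal F_\tau-\log(2\pi e).$$
For a kernel $K$, put
$$\mathcal E_\tau(K)=\frac1{2\tau}Y^\top(K+\gamma I)^{-1}Y,\qquad\mathcal D_\tau(K)=\frac12\log\det\big(2\pi\tau(K+\gamma I)\big).$$

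If $s$ is bounded, let $S$ be its essential supremum. Otherwise let $m=20n\log N$ and $S=e\|s\|_{L^m}$, and *clip* $s$: on its upper tail of probability $e^{-m}$, replace it by its mean on that tail. The clipped variable has mean one and is at most $S$, by Hölder's inequality.

Let $\Lambda(t)=\log\mathbb Ee^{ts}$ for the bounded or clipped variable, and let $\Lambda^*$ be its Legendre transform. The free energy $\mathcal F_\tau$ always refers to the original prior. The ratio $N/S$ is the effective number of inputs to a unit.

### 3.3 Continuum Networks

A *profile* is a measurable function $s:\mathbb R^n\to[0,S]$. For a probability measure $\rho$ on $\mathbb R^n$, define
$$K(\rho,s)=\int sG\,\mathrm d\rho,\qquad J(\rho,s)=N\int\Lambda^*(s)\,\mathrm d\rho.$$

**Definition 3.1.** A *continuum network* $\mathfrak n$ consists of:

- a law $\rho_1$ on $\mathbb R^n$;
- for $2\le\ell\le L$, a finite mixture $\rho_\ell=\sum_a\pi_a^\ell q_a^\ell$, with a profile $s_a^\ell$ for each *type* $a$;
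- an output profile $s^{\rm out}$.

Its kernel is $K_{\mathfrak n}=K(\rho_L,s^{\rm out})$. Its cost is
$$\mathrm{cost}(\mathfrak n)=N\,\mathrm{KL}(\rho_1\|\mu)+N\sum_{\ell=2}^L\sum_a\pi^\ell_a\Big[J(\rho_{\ell-1},s_a^\ell)+\mathrm{KL}\big(q_a^\ell\,\|\,\mathcal N(0,K(\rho_{\ell-1},s_a^\ell))\big)\Big]+J(\rho_L,s^{\rm out}).$$
The *effective regularizer* is $\mathcal R_\tau(Y)=\inf_{\mathfrak n}\{\mathrm{cost}(\mathfrak n)+\mathcal E_\tau(K_{\mathfrak n})\}$.

Each unit pays once to reweight its inputs, and once to depart from the resulting Gaussian law. Paying nothing gives the kernel $K_\infty$.

## 4 IIC for Deep Interpolators

Define
$$\Delta=\frac{\log^3N}{\gamma}\Big(\frac{nS}N\Big)^{2^{1-L}/5},\qquad F_{\max}=\frac n2\log\frac{\|Y\|^2}n+2n\log N.$$

**Theorem 4.1.** *There are $c,C>0$, depending only on $L$, with the following property. If $\Delta\le c$, then for every dataset and every $\tau>0$,*
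$$\Big|\min\{\mathcal F_\tau,F_{\max}\}-\min\{\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty),F_{\max}\}\Big|\le Cn\Delta.$$

The cap $F_{\max}$ is inactive near the optimal $\tau$, so the IIC follows.

**Corollary 4.2.** *Under the same hypothesis,*
$$\mathrm{IIC}=\underbrace{\inf_{\mathfrak n}\Big\{\log Y^\top(K_{\mathfrak n}+\gamma I)^{-1}Y+\frac2n\mathrm{cost}(\mathfrak n)\Big\}}_{\text{regularization}}+\underbrace{\frac1n\log\det(K_\infty+\gamma I)-\log n}_{\text{sharpness}}+O(\Delta).$$

By (2), for an $\ell^p$ prior and fixed $\gamma$, the error vanishes when $N\ge n^{2/p+\delta}$. For a fixed prior with bounded $s$, every cost is nondecreasing in $N$. In this range, therefore, extra width cannot improve the IIC by more than the error term.

The effective regularizer also governs predictions. Add at most $n$ test inputs, and let $\mathcal R_\tau^+$ be the effective regularizer on the enlarged set, with the same $\Lambda$. Let $\hat g$ be the conditional mean of the test outputs given $Y$, the hidden units and the variances.

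**Corollary 4.3.** *Suppose also that $\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty)\le F_{\max}-n$. With posterior probability at least $1-C\sqrt\Delta$,*
$$\mathcal R^+_\tau(Y,\hat g)\le\inf_g\mathcal R_\tau^+(Y,g)+Cn\sqrt\Delta.$$

For the rest of this section, $N=\lfloor n^\alpha\rfloor$, the parameters $\alpha,p,L,\gamma$ are fixed, and $n\to\infty$. Constants may depend on the fixed parameters. In all examples the inputs are unit vectors and $\omega_j\sim\mathcal N(0,I_d)$.

### 4.1 IIC with Ridge Regularization

For $p=2$ we have $s\equiv1$, and only the relative entropies remain in the cost. Taking the zero-cost network in Corollary 4.2 recovers the ridge formula:
$$\mathrm{IIC}_\infty=\log Y^\top(K_\infty+\gamma I)^{-1}Y+\frac1n\log\det(K_\infty+\gamma I)-\log n.$$
All priors between $\ell^1$ and $\ell^2$ reduce to it at the same width.

**Theorem 4.4.** *Let $1\le p\le2$. If $\alpha>2$, then $\mathrm{IIC}-\mathrm{IIC}_\infty\to0$ uniformly over datasets. If $1<\alpha<2$, there are datasets on which this difference tends to $-\infty$.*

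### 4.2 IIC with Smooth Regularization

Below width $n^2$, the choice of $p$ matters. By *parity data* in even dimension $d$ we mean i.i.d. inputs $z/\sqrt d$, with $z$ uniform on $\{\pm1\}^d$, and labels $z_1\cdots z_{d/2}$.

**Theorem 4.5.** *Let $L=1$, $1<p\le2$ and $0<\theta<1$. Take parity data with $d=2\lceil n^{\theta/2}\rceil$, and put $\alpha_*=2-2\theta(1-1/p)$.*

1. *If $2/p<\alpha<\alpha_*$, then $\mathrm{IIC}\le-(\alpha_*-\alpha)\log n+C$.*
2. *If $\alpha>\alpha_*$, then $\mathrm{IIC}\ge-\log\log n-C$ with probability tending to one.*

The critical width grows as $p$ decreases. A heavier tail lets the output rely on fewer specialized units.

### 4.3 IIC with Sparse Regularization

Two common sparse priors have bounded $s$. Spike-and-slab with inclusion probability $r$ has $S=1/r$. The elastic net $e^{-b|W|-\lambda|W|^2}$ has $S\le1/(2\lambda)$. So Corollary 4.2 applies to $\ell^1$ at every $\alpha>1$, once a ridge term with vanishing coefficient $\lambda=n^{1+\delta}/N$ is added, where $0<\delta<\alpha-1$.

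For pure $\ell^p$ priors, sparsity also makes depth cheaper to use. A *teacher* is a function $f^*$ of the form (1), without the factors $N^{-1/2}$ and $\sqrt\tau$. It has $L$ hidden layers, and its number of units, weight moduli and frequency norms are at most $M=n^{o(1)}$. Put
$$\alpha_L(p)=\frac2p\left(1+\frac{(p-1)^L}{1+(p-1)+\dots+(p-1)^{L-1}}\right).$$

**Theorem 4.6.** *Let $1\le p\le2$ and $1<\alpha<\alpha_L(p)$. There is $\eta>0$ such that labels generated by a teacher satisfy $\mathrm{IIC}\le-\eta\log n+C$.*

*If the inputs are also i.i.d., the posterior with $\tau=n^{-\eta}$ and unit likelihood variance satisfies*
$$\mathbb E\min\{1,(f(x)-f^*(x))^2\}\le Cn^{-\eta/2}.$$
*The expectation is over the sample, a posterior draw $f$, and a fresh input $x$.*

For ridge, $\alpha_L(2)=1+1/L$. In contrast, $\alpha_L(1)=2$ at every depth, which is optimal by Theorem 4.4. For all $p$, the exponent $\alpha_L(p)$ tends to $2/p$ as $L$ grows. That is exactly where the formula ends.

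**Theorem 4.7.** *Let $L=1$, $\gamma=1$, $\tau=1/25$, $1\le p<2$ and $1<\alpha<2/p$. For orthonormal inputs and large $n$, there are labels with $\|Y\|^2\asymp n$ such that*
$$\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty)\le\min\{Cn,\ \mathcal F_\tau-n/9\}.$$

## 5 Conclusion

The regularization–sharpness decomposition extends to deep Fourier networks with sparsity-inducing priors. Where it holds, all feature learning is accounted for by the regularization term. For $1\le p<2$, it ends at the width where the data can pay for a single weight of size $\sqrt N$. Individual units then matter, and a continuum description no longer suffices.

**Limitations.** The proof uses $|e^{\mathrm ih}|=1$, which keeps all kernel diagonals constant, so other activations need further work. We do not treat $p>2$, proportional width, or $\gamma$ exactly zero. For pure $\ell^1$ below width $n^2$ we give upper bounds but no exact formula. The exponent $\alpha_L(p)$ is shown to be optimal only when $p=1$ or $L=1$.

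## Appendix A. Standard Tools

**Relative entropy.** The entropy inequality states that $\mathbb E_QV\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^V$, with equality when $\mathrm dQ\propto e^V\mathrm dP$. Suppose $\mathbb E_Pe^V\le N$, and let $w\in[0,S]$ be any random weight. Applying the inequality to $(V-2\log N)_+$ gives
$$\mathbb E_Q[wV]\le2\log N\,\mathbb E_Qw+S\,\mathrm{KL}(Q\|P)+S/N.\tag{3}$$
By data processing, $Q(E)\ge1-1/N$ implies
$$-\log P(E)\le\frac{\mathrm{KL}(Q\|P)+2N^{-1}\log N}{1-1/N}.\tag{4}$$

**The rate function.** The value $\Lambda^*(x)$ is the least relative entropy, with respect to the bounded variance law, of a law with mean $x$. When finite, it is attained by an exponential tilt or an endpoint atom. Since $\Lambda(t)\le(e^{tS}-1)/S$,
$$(\sqrt x-1)^2\le x\log x-x+1\le S\Lambda^*(x).\tag{5}$$

**Theorem A.1** (Föllmer; see Lehec, 2013). *Let $\mathsf B$ be a standard Brownian motion in some filtration, and let $v$ be adapted. The law of $\mathsf B_1+\int_0^1v_t\,\mathrm dt$ has relative entropy at most $\frac12\mathbb E\int_0^1\|v_t\|^2\mathrm dt$ with respect to $\mathcal N(0,I)$. Every law of finite relative entropy has such a representation with equality.*

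**Theorem A.2** (Tropp, 2011, 2012). *Let $X_k$ be adapted $n\times n$ matrices with $0\preceq X_k\preceq RI$. Put $X=\sum_kX_k$ and $\bar X=\sum_k\mathbb E_{k-1}X_k$. For $0<\epsilon\le1$, with probability at least $1-2ne^{-t}$,*
$$X\preceq(1+\epsilon)\bar X+\frac{2Rt}\epsilon I,\qquad\bar X\preceq(1+\epsilon)X+\frac{2Rt}\epsilon I.$$

This form follows from Markov's inequality and Tropp's bound $\mathbb E\,\mathrm{tr}\exp\big((\lambda X-(e^\lambda-1)\bar X)/R\big)\le n$, at $\lambda=\pm\epsilon$.

**Bures distance.** Let $d_{\rm B}(K,K')$ be the least Hilbert–Schmidt distance between operators $F,F'$ with $FF^*=K$ and $F'F'^*=K'$. It equals the 2-Wasserstein distance between $\mathcal N(0,K)$ and $\mathcal N(0,K')$. Mirsky's inequality for singular values gives
$$|\mathcal D_\tau(K)-\mathcal D_\tau(K')|\le\tfrac12\sqrt{n/\gamma}\;d_{\rm B}(K,K').\tag{6}$$

## Appendix B. Comparing Finite and Continuum Layers

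In this appendix $s\le S$ and $\Delta\le c$. Put
$$\zeta=nS/N,\qquad B=4n\log N,\qquad\epsilon_0=\zeta^{1/5}\log^2N.$$
Taking $c$ small makes $N$ large and $\epsilon_0$ small. It also ensures that $1/N\le\zeta\le1$ and $\gamma\ge1/N$.

Write $K\preccurlyeq_\epsilon K'$ if $K\preceq(1+\epsilon)K'+\epsilon I$ and both matrices have constant diagonals in $[1-\epsilon,1+\epsilon]$. Two such comparisons, with $\epsilon,\epsilon'\le1$, compose to one with parameter $2(\epsilon+\epsilon')$.

If $J(\rho,s)\le B$, then (5) gives $\int(\sqrt s-1)^2\mathrm d\rho\le SB/N$. Hence the diagonal $\int s\,\mathrm d\rho$ of $K(\rho,s)$ is within $\epsilon_0$ of one. The same holds for $\frac1N\sum_kx_kG(h_k)$ when $\sum_k\Lambda^*(x_k)\le B$.

**Lemma B.1 (Uniform sampling).** *Let $h_1,\dots,h_N$ be adapted, with conditional laws $q_k$, and put $\bar\rho=\frac1N\sum_kq_k$. With probability at least $1-N^{-2}$, every $x\in[0,S]^N$ admits a profile $s$ with*
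$$J(\bar\rho,s)\le\sum_k\Lambda^*(x_k),\qquad\frac1N\sum_kx_kG(h_k)\preceq(1+C\epsilon_0)K(\bar\rho,s)+C\epsilon_0I.$$

*Proof.* Put $\eta=\zeta^{1/5}$. For $M\succeq0$ of trace one, let $z(h)=\mathrm{tr}(MG(h))\in[0,n]$.

*Step 1: level sets.* Fix $t\in[n/N,n]$, and put $v=\eta t/n$ and $r=\lceil8\eta^{-2}\log2N\rceil$. For $U=(u_1,\dots,u_r)\in(\mathbb R^n)^r$, let
$$E_U=\Big\{h:\frac1r\sum_{b\le r}u_b^\top G(h)u_b>(1-\eta)t\Big\},\qquad V_U=\log(1+\eta)\sum_k1_{E_U}(h_k)-\eta\sum_kq_k(E_U).$$
Successive conditioning gives $\mathbb Ee^{V_U}\le1$. With probability at least $1-N^{-3}$, the average of $e^{V_U}$ over $U\sim\mathcal N(0,vI)^{\otimes r}$ is therefore at most $N^3$.

On this event, apply the entropy inequality with $U\sim\mathcal N(0,M+vI)^{\otimes r}$. The relative entropy is at most $r/(2v)$. The quadratic form defining $E_U$ now has mean $z(h)+\eta t$. By chi-square concentration, it is within a factor $1\pm\eta$ of that mean, except with probability $2e^{-r\eta^2/8}\le1/N$.

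So $h\in E_U$ has probability at least $1-1/N$ if $z(h)>t$. It has probability at most $1/N$ if $z(h)\le(1-3\eta)t$. Take a union bound over a geometric grid of values $t$ with ratio $1+\eta$, which has at most $N$ points. We obtain, simultaneously for all $M$ and all $t\in[n/N,n]$,
$$\#\{k:z(h_k)>t\}\le(1+\eta)N\bar\rho\big((1+C\eta)z>t\big)+\frac{Cn\log N}{\eta^4t}.$$

*Step 2: integration.* For $\lambda>0$, multiply by $\lambda\Lambda'(\lambda t)\in[0,\lambda S]$ and integrate in $t$. The range $t<n/N$ contributes at most $\lambda Sn$. Convexity gives $(1+\eta)\Lambda(y)\le\Lambda((1+\eta)y)$. Thus, with $\epsilon=C\epsilon_0$,
$$\sum_k\Lambda(\lambda z(h_k))\le N\int\Lambda\big((1+\epsilon)\lambda z\big)\,\mathrm d\bar\rho+\lambda\epsilon N.$$

*Step 3: duality.* Let $\kappa=\sum_k\Lambda^*(x_k)$, which we may assume finite, the infinite case being the same argument with the constraint removed. Fenchel's inequality and Step 2 give
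$$\sum_kx_kz(h_k)\le\inf_{\lambda>0}\frac1\lambda\Big[\kappa+N\int\Lambda\big((1+\epsilon)\lambda z\big)\mathrm d\bar\rho\Big]+\epsilon N=(1+\epsilon)N\max_{J(\bar\rho,s)\le\kappa}\int sz\,\mathrm d\bar\rho+\epsilon N.$$
The equality is Lagrange duality. For $\kappa>0$ the profile $s\equiv1$ is strictly feasible, and for $\kappa=0$ one lets $\lambda\to0$.

The feasible profiles form a convex, weakly compact set, so their kernels form a compact convex set. The last display holds for every $M$. Separation from the positive semidefinite cone then gives a single feasible profile satisfying the matrix inequality. ∎

Only the case $\kappa<\infty$ is used below.

**Lemma B.2 (Transfer).** *Let $1/N\le\epsilon\le\log^{-2}N$ and $K\preccurlyeq_\epsilon K'$. Suppose $\kappa=\mathrm{KL}(q\|\mathcal N(0,K))$ is finite. There is a random pair $(h,h')$ with*
$$h\sim q,\qquad\mathrm{KL}(\mathrm{law}(h')\|\mathcal N(0,K'))\le(1+\epsilon)\kappa,$$
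*such that every profile $s$ satisfies, with $\epsilon'=C\sqrt\epsilon\log N$,*
$$\mathbb E[s(h)G(h)]\preceq(1+\epsilon')\,\mathbb E[s(h)G(h')]+\epsilon'\big(\mathbb Es(h)+S\kappa+S/N\big)I.$$

*Proof.* We build a Markov chain $h\to h_1\to h_2\to h'$ that does not depend on $s$. Fix a unit vector $u$, and write $\psi(h)=u^\top e^{\mathrm ih}$ and $\|F\|_s^2=\mathbb E[s(h)|F|^2]$.

*Step 1: adding noise.* Put $K_1=(1+\epsilon)K'+\epsilon I$. Obtain $h_1$ by adding independent $\mathcal N(0,K_1-K)$ noise to $h$. Its relative entropy from $\mathcal N(0,K_1)$ is at most $\kappa$. The noise has the same variance $w\le5\epsilon$ in every coordinate, so $\psi(h)=e^{w/2}\mathbb E[\psi(h_1)\mid h]$. Hence
$$\|\psi(h)\|_s\le e^{3\epsilon}\|\psi(h_1)\|_s.$$

*Step 2: removing $\epsilon I$.* Consider the reference law under which $h_2\sim\mathcal N(0,(1+\epsilon)K')$ and $\xi\sim\mathcal N(0,\epsilon I)$ are independent. Split $h_1=h_2+\xi$ using the reference conditional law given the sum. The resulting pair has relative entropy at most $\kappa$.

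Let $D=\psi(h_1)-e^{-\epsilon/2}\psi(h_2)$. Under the reference law, given $h_2$, the real and imaginary parts of $D$ are centered 1-Lipschitz functions of $\xi$. Gaussian concentration bounds the reference expectation of $e^{|D|^2/(8\epsilon)}$ by $\sqrt2$. By (3),
$$\|D\|_s^2\le16\epsilon\log N\,\big(\mathbb Es(h)+S\kappa+S/N\big).$$

*Step 3: removing the factor $1+\epsilon$.* Let $A=((1+\epsilon)K')^{1/2}$. By Theorem A.1, after enlarging the probability space,
$$h_2=\Gamma+U,\qquad\Gamma=A\mathsf B_1,\qquad U=A\int_0^1v_t\,\mathrm dt,\qquad\tfrac12\mathbb E\int_0^1\|v_t\|^2\mathrm dt\le\kappa.$$
Let $t_0=(1+\epsilon)^{-1/2}$, and let $\Gamma'=A\mathsf B_1'$ for an independent Brownian motion $\mathsf B'$. For $|t|\le t_0$, define
$$h^{(t)}=t\Gamma+\sqrt{t_0^2-t^2}\,\Gamma'+U.$$
This is $K'^{1/2}$ applied to the endpoint of a Brownian motion with adapted drift $v/t_0$. By Theorem A.1, its relative entropy from $\mathcal N(0,K')$ is at most $(1+\epsilon)\kappa$.

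Let $b\le2$ be the common variance of the $\Gamma_i$. The Hermite generating function gives
$$F_i(t):=e^{\mathrm it\Gamma_i+t^2b/2}=\sum_{k\ge0}\frac{(\mathrm it\sqrt b)^k}{k!}\mathrm{He}_k(\Gamma_i/\sqrt b).$$
We have
$$e^{\mathrm ih_{2,i}}=e^{-b/2}e^{\mathrm iU_i}F_i(1),\qquad\mathbb E_{\Gamma'}e^{\mathrm ih_i^{(t)}}=e^{-t_0^2b/2}e^{\mathrm iU_i}F_i(t).$$

Take $r=\lceil\log N\rceil$ and nodes $t_j=t_0\cos(j\pi/r)$ for $0\le j\le r$. Let $w_j$ be the Lagrange weights for evaluating a polynomial of degree at most $r$ at the point $1$. Their signs alternate. With $T_r$ the Chebyshev polynomial,
$$\sum_j|w_j|=T_r(1/t_0)\le\cosh(r\sqrt\epsilon)\le e^{r^2\epsilon/2}.$$
The first $r+1$ Hermite terms are reproduced exactly, so orthogonality gives
$$\mathbb E\Big|F_i(1)-\sum_jw_jF_i(t_j)\Big|^2\le C\sum_{k>r}\frac{2^k}{k!}\le N^{-3}.$$

Choose $j$ independently, with probability proportional to $|w_j|$, and set $h'=h^{(t_j)}$. Convexity preserves the entropy bound. Jensen's inequality gives
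$$\|\psi(h_2)\|_s\le e^{r^2\epsilon/2}\|\psi(h')\|_s+(SnN^{-3})^{1/2}.$$

Combine the three steps and square, using $(x+y)^2\le(1+\sqrt\epsilon)x^2+2y^2/\sqrt\epsilon$. Since $\epsilon\log^2N\le\sqrt\epsilon\log N$, this proves the claim. The construction depends measurably on $K'$. ∎

**Lemma B.3 (Rigidity of sharpness).** *Suppose $A\ge1$ satisfies $(\sqrt x-1)^2\le A\Lambda^*(x)$ for all $x\ge0$. If $\mathrm{cost}(\mathfrak n)\le B$, then*
$$d_{\rm B}(K_{\mathfrak n},K_\infty)\le2L\sqrt{nAB/N}.$$
*In particular, $|\mathcal D_\tau(K_{\mathfrak n})-\mathcal D_\tau(K_\infty)|\le Cn\Delta$.*

*Proof.* Factor each kernel through the features $e^{\mathrm ih}$. For finite measures $\nu,\nu'$ and for any coupling $(h,h')$, this gives
$$d_{\rm B}\Big(\int G\,\mathrm d\nu,\int G\,\mathrm d\nu'\Big)^2\le n\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2,\qquad d_{\rm B}(\mathbb EG(h),\mathbb EG(h'))^2\le\mathbb E\|h-h'\|^2.$$
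For probability measures, the first integral is at most their relative entropy. The first bound also gives $d_{\rm B}(K(\rho,s),K(\rho,1))^2\le nAJ(\rho,s)/N$.

Put $\delta=\sqrt{nAB/N}$ and $d_\ell=d_{\rm B}(K(\rho_\ell,1),K_\infty^\ell)$. Then $d_1\le\delta$.

For $\ell\ge2$, replacing $\rho_\ell$ by $\sum_a\pi^\ell_a\mathcal N(0,K(\rho_{\ell-1},s^\ell_a))$ moves its kernel by at most $\delta$. This mixture is within Wasserstein distance $d_{\ell-1}+\delta$ of $\mathcal N(0,K_\infty^{\ell-1})$. Thus $d_\ell\le d_{\ell-1}+2\delta$. The output profile adds at most $\delta$.

For the last claim, take $A=S$ by (5) and apply (6). ∎

## Appendix C. Proofs of the Results in the Main Text

### C.1 Proof of Theorem 4.1

Rescale $Y$ and $\tau$ so that $\|Y\|^2=n$. Then $F_{\max}=2n\log N$. Let $P$ be the prior law of the hidden units and variances, let $K^{\rm out}$ be the kernel of the output unit, and put $\Phi=\mathcal E_\tau+\mathcal D_\tau$. Then
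$$e^{-\mathcal F_\tau}=\mathbb E_Pe^{-\Phi(K^{\rm out})}.$$

**Reduction to bounded variances.** Optimizing over $\tau$ shows that $e^{-2\Phi(K)}\le(1+\|K\|/\gamma)^n$. The $L^n$ norm of $\|K^{\rm out}\|$ is at most $nS\le N$. Clipping changes some variance with probability at most $LN^2e^{-m}$.

By Cauchy–Schwarz, this event contributes at most $N^{-7n}$ to the evidence, both before and after clipping. That is negligible next to $e^{-F_{\max}}=N^{-2n}$. We may therefore assume $s\le S$, and all kernels then have norm at most $N$.

**Two elementary bounds.** Optimizing over $\tau$ again gives
$$\tfrac12\mathcal E_\tau(K)+\mathcal D_\tau(K')\ge-n\log N\qquad(0\preceq K,K'\preceq NI).\tag{7}$$
If $K\preccurlyeq_\epsilon K'$ with $\epsilon\le1$, then
$$\mathcal E_\tau(K')\le(1+\epsilon/\gamma)\mathcal E_\tau(K),\qquad|\mathcal D_\tau(K)-\mathcal D_\tau(K')|\le3\epsilon n/\gamma.\tag{8}$$
The first bound follows from $K+\gamma I\preceq(1+\epsilon/\gamma)(K'+\gamma I)$. For the second, the matrix $(1+\epsilon)K'+\epsilon I$ dominates both kernels and exceeds each in trace by at most $5\epsilon n$.

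Set $\epsilon_\ell=C_0\zeta^{2^{1-\ell}/5}\log^2N$ for $1\le\ell\le L$. Choose $C_0=C_0(L)$ large enough that
$$C\epsilon_0\le\epsilon_1,\qquad C(\epsilon_0+\sqrt{\epsilon_\ell}\log N)\le\epsilon_{\ell+1}$$
for the constants $C$ arising in the inductions below. For small $c$, Lemma B.2 applies with $\epsilon_\ell$ whenever $\ell<L$. Also $\epsilon_LB/\gamma\le Cn\Delta$.

Every application of Theorem A.2 has $R=\zeta$ and $\epsilon=\epsilon_0$. We choose $t=(2L+4)\log N$, so that the failure probability is at most $N^{-2L-2}$.

**Lower bound on the free energy.** Let $Q$ be the posterior. Reveal the variables one at a time: the units of layer 1, the variances entering layer 2, the units of layer 2, and so on. Let $q_j^\ell$ be the conditional law under $Q$ of a unit given the past. Let $\bar s_{jk}^\ell$ be the conditional mean of a variance. Define
$$T=\sum_j\mathrm{KL}(q^1_j\|\mu)+\sum_{\ell=2}^L\sum_j\mathrm{KL}\big(q_j^\ell\|\mathcal N(0,K_j^\ell)\big)+\sum_{\ell=2}^{L+1}\sum_{j,k}\Lambda^*(\bar s_{jk}^\ell).$$
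The chain rule gives $\mathbb E_QT\le\mathrm{KL}(Q\|P)$, and therefore
$$\mathcal F_\tau\ge\mathbb E_Q[T+\Phi(K^{\rm out})].$$

Let $E$ be the event on which both of the following hold:

- Lemma B.1 holds in every layer, with $\bar\rho_\ell=\frac1N\sum_jq_j^\ell$.
- Theorem A.2 holds for every $K_j^\ell$, whose compensator is $\frac1N\sum_k\bar s^\ell_{jk}G(h_k^{\ell-1})$.

Then $Q(E)\ge1-1/N$. Fix an outcome in $E$ with $T\le B$. We construct laws $\rho_\ell$ and profiles $s_j^{\ell+1}$ such that
$$J(\rho_\ell,s_j^{\ell+1})\le\sum_k\Lambda^*(\bar s_{jk}^{\ell+1}),\qquad K_j^{\ell+1}\preccurlyeq_{\epsilon_\ell}K(\rho_\ell,s_j^{\ell+1})\tag{9}$$
for every unit $j$ in layer $\ell+1$.

For $\ell=1$, take $\rho_1=\bar\rho_1$ and the profiles supplied by Lemma B.1. The diagonal conditions follow from $T\le B$ and the two sides of Theorem A.2.

Suppose (9) holds for some $\ell<L$. Apply Lemma B.2 to each $q_j^{\ell+1}$, obtaining a law $q_j'$. Put $\rho_{\ell+1}=\frac1N\sum_jq_j'$, with one type for each $j$. Averaging the couplings gives a coupling $(h,h')$ of $\bar\rho_{\ell+1}$ and $\rho_{\ell+1}$. Averaging the error factor in Lemma B.2 gives at most
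$$\int s\,\mathrm d\bar\rho_{\ell+1}+SB/N+S/N\le4$$
whenever $J(\bar\rho_{\ell+1},s)\le B$.

For each unit in layer $\ell+2$, take its profile $s$ over $\bar\rho_{\ell+1}$ from Lemma B.1. Replace it by $s'(h')=\mathbb E[s(h)\mid h']$. Jensen's inequality shows that its cost does not increase, and $K(\rho_{\ell+1},s')=\mathbb E[s(h)G(h')]$. This proves (9) for $\ell+1$.

We have built a continuum network with
$$\mathrm{cost}(\mathfrak n)\le(1+\epsilon_L)T,\qquad K^{\rm out}\preccurlyeq_{\epsilon_L}K_{\mathfrak n}.\tag{10}$$
If $T+\Phi(K^{\rm out})\le F_{\max}$, then (7) gives $T\le B$ and $\mathcal E_\tau(K^{\rm out})\le2B$. Now use (8), (10) and Lemma B.3, the last with $2B$ in place of $B$. On all of $E$,
$$T+\Phi(K^{\rm out})\ge\min\{\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty),F_{\max}\}-Cn\Delta.\tag{11}$$
Off $E$, the left side is at least $-n\log N$. Taking expectations proves the lower bound.

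**Upper bound on the free energy.** We may assume $\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty)\le F_{\max}$. Choose $\mathfrak n$ within $n\Delta$ of the infimum. By (7), $\mathrm{cost}(\mathfrak n)\le B$ and $\mathcal E_\tau(K_{\mathfrak n})\le2B$.

Call a type *expensive* if its profile has $J>B$. In each layer the expensive types have total weight at most $1/N$.

We construct a law $Q$ on finite networks, giving each hidden unit $h_j$ an auxiliary copy $\tilde h_j$. In layer 1, draw $h_j=\tilde h_j$ independently from $\rho_1$. Given layers $1,\dots,\ell$, generate the units of the next layer independently as follows.

1. Draw a type $a$ with probability $\pi_a^{\ell+1}$.
2. Draw independent variances $s_{jk}$, with means $s_a^{\ell+1}(\tilde h_k)$ and relative entropies $\Lambda^*(s_a^{\ell+1}(\tilde h_k))$. These determine $K_j$.
3. If $a$ is not expensive and $K(\rho_\ell,s_a^{\ell+1})\preccurlyeq_{\epsilon_\ell}K_j$, draw $(\tilde h_j,h_j)$ from Lemma B.2 with $q=q_a^{\ell+1}$. Otherwise draw $\tilde h_j\sim q_a^{\ell+1}$ and $h_j\sim\mathcal N(0,K_j)$ independently.

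The output unit performs only step 2, with $s^{\rm out}$.

In every layer, the auxiliary copies are i.i.d. with law $\rho_\ell$, conditionally on the earlier layers. Reveal each $h_j$ before its copy and apply the chain rule. Discarding the auxiliary variables cannot increase relative entropy, so
$$\mathrm{KL}(Q\|P)\le(1+\epsilon_L)\,\mathrm{cost}(\mathfrak n).$$

Let $f_\ell$ be the largest probability, over inexpensive types fed by layer $\ell$, that the comparison in step 3 fails. For $\ell=L$ this refers to the output profile. Theorem A.2 gives $f_1\le N^{-2L-2}$.

Condition on layers $1,\dots,\ell$. By Markov's inequality, outside an event of probability $Nf_\ell$, a unit in layer $\ell+1$ is uncoupled with conditional probability at most $2/N$. Lemma B.2, averaged over units, then gives
$$K(\rho_{\ell+1},s)\preceq(1+\epsilon')\,\mathbb E[s(\tilde h)G(h)]+(4\epsilon'+2\zeta)I,\qquad\epsilon'=C\sqrt{\epsilon_\ell}\log N,$$
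for every profile with $J(\rho_{\ell+1},s)\le B$. Here the expectation is conditional, and the term $2\zeta$ bounds the contribution of uncoupled units.

A unit that uses this profile has a kernel that is an average of $N$ conditionally i.i.d. matrices. Their mean is $\mathbb E[s(\tilde h)G(h)]$, whose diagonal is $\int s\,\mathrm d\rho_{\ell+1}$. Theorem A.2 now gives $f_{\ell+1}\le Nf_\ell+N^{-2L-2}$, and hence $f_L\le1/N$.

So the event $E'=\{K_{\mathfrak n}\preccurlyeq_{\epsilon_L}K^{\rm out}\}$ has $Q(E')\ge1-1/N$. By (4), (8) and Lemma B.3,
$$\mathcal F_\tau\le-\log P(E')+\sup_{E'}\Phi(K^{\rm out})\le\mathrm{cost}(\mathfrak n)+\mathcal E_\tau(K_{\mathfrak n})+\mathcal D_\tau(K_\infty)+Cn\Delta.$$
This completes the proof. ∎

### C.2 Proof of Corollaries 4.2 and 4.3

The zero-cost network gives
$$\inf_\tau\{\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty)\}\le\frac n2\log\frac{4\pi e\|Y\|^2}{n\gamma}\le F_{\max}-n.$$
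The cap is therefore inactive in both infima. Minimizing over $\tau$ for each $\mathfrak n$ proves Corollary 4.2.

For Corollary 4.3, the clipping estimate shows that clipping changes the posterior by $O(N^{-5n})$ in total variation. Run the lower-bound construction on the enlarged input set, with the same posterior.

A continuum network on that set restricts to one on the training set. To restrict it, marginalize its laws and take conditional expectations of its profiles. The cost does not increase, and the new kernel is the training block. It follows that $\mathcal R_\tau^+(Y,g)\ge\mathcal R_\tau(Y)$ for every $g$.

By the Schur complement formula, the energy of $(Y,\hat g)$ under the enlarged output kernel equals $\mathcal E_\tau(K^{\rm out})$. Thus (10) gives
$$\mathcal R_\tau^+(Y,\hat g)+\mathcal D_\tau(K_\infty)\le T+\Phi(K^{\rm out})+Cn\Delta$$
on $E\cap\{T+\Phi(K^{\rm out})\le F_{\max}\}$.

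Put $X=T+\Phi(K^{\rm out})-\mathcal R_\tau(Y)-\mathcal D_\tau(K_\infty)$. Theorem 4.1 gives $\mathbb E_QX\le Cn\Delta$, and (7) and (11) give $\mathbb E_QX_-\le Cn\Delta$. Hence $X\le n\sqrt\Delta$ with probability at least $1-C\sqrt\Delta$. On this event $T+\Phi(K^{\rm out})\le F_{\max}$, and the result follows. ∎

### C.3 Proof of Theorems 4.4 and 4.5

**The $\ell^p$ rate function.** For $1\le p<2$, put $\beta=p/(2-p)\ge1$. By (2), $\mathbb Ee^{cs^\beta}\le2$, and by Jensen's inequality clipping preserves this bound. In particular, $\Lambda(t)\le t+Ct^2$ for $|t|\le c$. These two facts give
$$x^\beta\le C(1+\Lambda^*(x)),\qquad(\sqrt x-1)^2\le C\Lambda^*(x).\tag{12}$$
For $1\le k\le n$, the Paley–Zygmund inequality and (2) give $\mathbb P(s\ge ck^{1/\beta})\ge e^{-Ck}$. Conditioning on this event shows that
$$\text{some }x\ge ck^{1/\beta}\text{ has }\Lambda^*(x)\le Ck.\tag{13}$$
For $p=2$, take $1/\beta=0$ and $x=1$.

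**A spike.** Suppose $\mathrm{KL}(q\|\mu)\le Ck$, and let $\rho_1=(1-w)\mu+wq$. Take the profile equal to $x$ on the second component and to $1$ on the first, and replace it by its conditional expectation given $h$. If $\Lambda^*(x)\le Ck$, the total cost is at most $CNwk$. The kernel is
$$(1-w)\int G\,\mathrm d\mu+wx\int G\,\mathrm dq.\tag{14}$$

For parity data, let $\omega_*$ have entries $\pi\sqrt d/2$ in its first $d/2$ coordinates and zero elsewhere. Then $e^{\mathrm i\omega_*^\top x_i}=\mathrm i^{d/2}Y_i$. The law $q$ obtained by shifting the frequency by $\omega_*$ satisfies
$$\mathrm{KL}(q\|\mu)\le Cd^2,\qquad\int G\,\mathrm dq\succeq e^{-1}YY^\top.$$

**Proof of Theorem 4.4.** Suppose $\alpha>2$. Networks of cost greater than $B$ cannot attain the infimum in Corollary 4.2. For the others, Lemma B.3 and the second bound in (12) give $d_{\rm B}(K_{\mathfrak n},K_\infty)=o(1)$. Hence
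$$K_{\mathfrak n}+\gamma I\preceq(1+o(1))(K_\infty+\gamma I),$$
and the zero-cost network is optimal up to $o(1)$.

For $1<\alpha<2$, take parity data with $d=4\lceil\log_2n\rceil$. The infinite-width kernel is a dot-product kernel with unit diagonal. Its eigenvalue on each parity of degree $d/2$ is therefore at most $\binom d{d/2}^{-1}\le1/n$. This gives $\mathbb E\,Y^\top K_\infty Y\le2n$. For every kernel $K$,
$$Y^\top(K+\gamma I)^{-1}Y\ge\frac{n^2}{Y^\top KY+\gamma n}.\tag{15}$$
So $\mathrm{IIC}_\infty\ge-\log\log n-C$ with probability tending to one.

If $\alpha>2/p$, use the spike with $x=1$ and $w=n/(Nd^2)$, and pay nothing in later layers. Each such layer maps $K$ to the entrywise exponential $(e^{K_{ii'}-1})$. This dominates $e^{-1}K$ by the Schur product theorem. Thus $K_{\mathfrak n}\succeq e^{-L}wYY^\top$ at cost $O(n)$, and
$$\mathrm{IIC}\le\log(Nd^2/n^2)+C.$$

If $\alpha\le2/p$, then $\alpha<\alpha_L(p)$. Parity is a teacher of every depth, since $\sin(\pi y/2)=y$ for $y=\pm1$. Theorem 4.6, proved independently below, applies. In both cases $\mathrm{IIC}-\mathrm{IIC}_\infty\to-\infty$. ∎

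**Proof of Theorem 4.5.** For the first claim, use the spike with $k=n^\theta$, $w=n^{1-\theta}/N$, and $x$ from (13). Its cost is $O(n)$, and $Y^\top(K_{\mathfrak n}+\gamma I)^{-1}Y\le e/(wx)$. Since $1-1/\beta=2(1-1/p)$, Corollary 4.2 gives the bound.

For the second claim, it suffices by (15) to show that $Y^\top K_{\mathfrak n}Y\le Cn\log n$ whenever $\mathrm{cost}(\mathfrak n)\le B$. Pull $\rho=\rho_1$ and $s=s^{\rm out}$ back to frequency space. Let
$$\Omega=\{\|\omega\|>d/2\},\qquad X(\omega)=\sum_iY_ie^{\mathrm i\omega^\top x_i},$$
so that $Y^\top K_{\mathfrak n}Y=\int s|X|^2\mathrm d\rho$.

For $\omega\notin\Omega$, the arithmetic–geometric mean inequality gives
$$|\mathbb EX(\omega)|=n\prod_{j\le d/2}|\sin(\omega_j/\sqrt d)|\le n2^{-d/4}\le1.$$
By Hoeffding's lemma, $V=1_{\Omega^c}|X|^2/(16n)$ satisfies $\mathbb Ee^V\le2$ for each $\omega$. With probability at least $1-2/N$ over the data, the prior average of $e^V$ is at most $N$. Then (3) gives $\int_{\Omega^c}s|X|^2\mathrm d\rho\le Cn\log N$, simultaneously for all the networks considered.

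The prior mass of $\Omega$ is at most $e^{-cd^2}$. The entropy inequality therefore gives $\rho(\Omega)\le CB/(Nd^2)$. By Hölder's inequality and (12), or directly when $p=2$,
$$\int_\Omega s|X|^2\mathrm d\rho\le Cn^2\rho(\Omega)^{1-1/\beta}(B/N)^{1/\beta}\le Cn^{1+\alpha_*-\alpha}\log N.$$
This is $o(n)$ when $\alpha>\alpha_*$. ∎

### C.4 Proof of Theorem 4.6

Define $a_1=1$ and $a_{\ell+1}=1-\alpha p/2+(p-1)a_\ell$. The sequence is nonincreasing, and $\alpha<\alpha_L(p)$ is equivalent to $a_{L+1}>0$. Put
$$\eta=\frac{a_{L+1}}{L+2},\qquad m_\ell=\lceil n^{a_\ell-\ell\eta}\rceil\ge n^{2\eta},\qquad\tau=n^{-\eta}.$$
Assign $m_\ell$ student units to each teacher unit in layer $\ell$. Since $Mm_\ell\le N$ for large $n$, there is room for them.

Weights are rotation invariant. Under the prior, at any input and given the earlier layers, a unit $\xi$ in layer $\ell$ therefore satisfies $\mathbb Ee^{\mathrm i\xi}=c_\ell$. Here $c_1=e^{-1/2}$, and $c_\ell=(\mathbb Ee^{-s/(2N)})^N\ge e^{-1/2}$ for $\ell\ge2$.

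Obtain a law $Q$ by translating the prior as follows:

- Shift each assigned first-layer frequency by the corresponding teacher frequency.
- For a teacher weight $A$ leaving layer $\ell$, shift every weight between the corresponding copies by $\sqrt NA/(c_\ell m_\ell)$.
- At the output, multiply this shift by $\tau^{-1/2}$.

Symmetry and the inequality $|W+w|^p+|W-w|^p\le2|W|^p+2|w|^p$ show that a shift by $w$ has relative entropy at most $b|w|^p$. Summing over the shifted parameters,
$$\mathrm{KL}(Q\|P)\le n^{o(1)}\Big(m_1+\sum_{\ell<L}m_{\ell+1}N^{p/2}m_\ell^{1-p}+(N/\tau)^{p/2}m_L^{1-p}\Big)\le n^{1-\eta+o(1)}.$$

Fix an input. Given the earlier layers, the copies of a teacher unit share a shift $U$ and have independent noises. The average of their features, divided by $c_\ell$, is within $\sqrt{e/m_\ell}$ of $e^{\mathrm iU}$ in $L^2$. Each layer multiplies the accumulated error by at most $M^2$. The unshifted output has mean zero and variance $\tau$. For large $n$, uniformly over inputs,
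$$\mathbb E_Q(f(x)-f^*(x))^2\le n^{-2\eta+o(1)}+\tau\le2\tau.$$
The entropy inequality gives
$$\mathcal F_\tau\le\mathrm{KL}(Q\|P)+\tfrac n2\log(2\pi\tau\gamma)+n/\gamma,$$
which proves the IIC bound.

With unit likelihood variance, the posterior $\hat Q$ minimizes $\mathrm{KL}(\cdot\|P)+\frac12\sum_i\mathbb E(f(x_i)-Y_i)^2$. Comparison with $Q$ bounds this minimum by $Cn^{1-\eta/2}$.

Let $r(f)=\mathbb E_x\min\{1,(f(x)-f^*(x))^2\}$ and $c'=1-e^{-1/2}$. For each fixed $f$,
$$\mathbb E\exp\Big(c'nr(f)-\tfrac12\sum_i(f(x_i)-Y_i)^2\Big)\le1.$$
The entropy inequality and Jensen's inequality now give $c'n\,\mathbb E\,\mathbb E_{\hat Q}r(f)\le Cn^{1-\eta/2}$. ∎

### C.5 Proof of Theorem 4.7

Here $\mu=\mathcal N(0,I)$. For $\sigma\in\{\pm1\}^n$, use the spike (14) with $q=\mathcal N(\sigma,I)$, $k=n$, $w=1/(N\log n)$, and $x$ from (13). Its cost is $O(n/\log n)$. Since $\mathbb E_q\sin h=e^{-1/2}\sin(1)\,\sigma$,
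$$K_{\mathfrak n}\succeq(1-w)K_\infty+cwx\,\sigma\sigma^\top.$$
The condition $\alpha<2/p$ gives $1/(wx)=o(n)$.

Let $\varphi$ be the density of $\mathcal N(0,\tau(K_\infty+I))$. Represent $\sigma$ using the rank-one term and $\xi$ using the remaining terms. Uniformly over $\|\xi\|^2\le4\tau n$, this gives
$$\mathcal R_\tau(\sigma+\xi)+\mathcal D_\tau(K_\infty)\le-\log\varphi(\xi)+o(n)\le Cn.$$
By Markov's inequality, this ball has $\varphi$-mass at least $1/2$.

The Gilbert–Varshamov bound supplies $e^{n/8}$ sign vectors at mutual Euclidean distance at least $\sqrt n$. The balls of radius $2\sqrt{\tau n}=0.4\sqrt n$ around them are disjoint. The integral of $e^{-\mathcal R_\tau(Y)-\mathcal D_\tau(K_\infty)}$ over their union is therefore at least $e^{n/8-o(n)}$.

The true evidence $e^{-\mathcal F_\tau}$ is a probability density in $Y$, so its integral is at most one. For large $n$, some $Y$ in the union must satisfy $\mathcal F_\tau\ge\mathcal R_\tau(Y)+\mathcal D_\tau(K_\infty)+n/9$. ∎
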